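# Counting CTL Is Doubly Exponentially More Succinct than CTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counting CTL constrains until modalities by linear conditions on the number of states satisfying given sub-formulas. Without subtraction it has the expressive power of CTL, and it is known to be exponentially more succinct. We show that the gap in formula length is doubly exponential, and that one sum suffices: the least number of next operators in a CTL formula equivalent to $\mathsf{EF}_{\sharp a+\sharp b\le k}\,g$ is exactly $F_{k+3}-2$, where $F_j$ is the $j$-th Fibonacci number. We then compare the four subtraction-free fragments obtained by allowing or forbidding binary coefficients and Boolean combinations of constraints. All translate into the smallest one with a single exponential, and an exponential is unavoidable for every pair not related by syntactic inclusion. Finally, cumulative counting is at least exponentially more succinct than all four, and with subtraction the gap on CTL-definable properties has no computable bound.

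**Keywords:** branching time, counting, succinctness, formula size, lower bounds.

## 1. Introduction

Specification languages for model checking often include operators whose purpose is to keep formulas short. Counting CTL, introduced by Laroussinie, Meyer and Petonnet [LMP13], offers such operators for quantitative requirements. Suppose that $a$ and $b$ mark faults in two components, which may fail simultaneously. Then
$$\mathsf{EF}_{\sharp a+\sharp b\le k}\;g$$
says that a goal $g$ can be reached with at most $k$ faults in total. Like every counting formula without subtraction, it has a CTL equivalent.

How long is the CTL formula that one would have to write instead? The translations of [LMP13] are exponential in *DAG-size*, where repeated sub-formulas are counted once, and the lower bounds given there are also exponential. For the length of the written formula this leaves a whole exponential undecided. We know of no work that addresses it. In DAG-size, sums are harmless: with unary constants they can be removed at polynomial cost [LMP13, Section 3.2].

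We show that sums are responsible for a second exponential in length. Every CTL equivalent of the formula above contains at least $F_{k+3}-2$ next operators, and this number is attained. Since $k$ is written in binary, the gap is $2^{2^{\Omega(n)}}$, and we give a matching upper bound. The lower bound survives the addition to CTL of arbitrary Boolean connectives and arbitrary next-free path formulas.

We then compare the fragments of counting CTL with one another, a problem left for further work in [LMP13]. The second exponential is paid only once: coefficients and Boolean combinations can both be replaced by plain sums in length $2^{O(n^2)}$. On the other hand, each of these two features is exponentially more succinct than the other, even in DAG-size. The bound for coefficients holds already on words. The bound for Boolean combinations uses a growing set of propositions, each counted as one symbol. Together these results determine the number of exponentials separating any two of the five logics.

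Several earlier results are close to ours. In [LST03], binary time bounds are shown to give an exponential gap with CTL. In [Wil99], an exponential gap is proved for CTL$^+$, and it is sharpened to $n!$ in [AI03] by a formula-size game. These papers underlie the two lower bounds of [LMP13]. From [Wil99, AI03] we also borrow the idea of letting each state of a correct path branch into almost correct ones, and Lemma 3.3 below is an argument in the style of [AI03]. In [DFHI14], modal circuits are separated exponentially from modal formulas. In [BKS24], exponential bounds on the number of modal operators are proved for bi-implication, including on reflexive structures, and [Pfa26] proves an exponential gap between CTL with and without bi-implication. All these gaps are at most factorial.

Section 2 fixes definitions. Section 3 compares counting logics with CTL, and Section 4 compares them with each other. Section 5 deals with cumulative counting and subtraction.

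## 2. Definitions

### 2.1. Models and formulas

A Kripke structure has a finite set of states. Each state $q$ carries a set of atomic propositions and has a nonempty set $\mathrm{Succ}(q)$ of successors. A *run* is an infinite path. A formula *separates* two states if it holds in exactly one of them.

**Definition 2.1** ([LMP13]). The formulas of $\mathrm{CCTL}_\wedge$ are
$$\varphi,\psi ::= P\mid\neg\varphi\mid\varphi\wedge\psi\mid \mathsf E\,\varphi\,\mathsf U_C\,\psi\mid \mathsf A\,\varphi\,\mathsf U_C\,\psi .$$
Here $C$ is a Boolean combination of *atoms* $\sum_j\alpha_j\cdot\sharp\chi_j\sim k$, where the $\chi_j$ are formulas, $\alpha_j,k\in\mathbb N$, and ${\sim}\in\{<,\le,=,\ge,>\}$. In $\mathrm{CCTL}$ each constraint is a single atom. In $\mathrm{CCTL}_{\wedge1}$ every coefficient $\alpha_j$ is $1$. In $\mathrm{CCTL}_1$ both restrictions apply.

On a finite sequence of states, $\sharp\chi$ denotes the number of positions satisfying $\chi$. A run $\rho$ *fulfils* $\varphi\,\mathsf U_C\,\psi$ at position $i$ if $\rho(i)$ satisfies $\psi$, all earlier states satisfy $\varphi$, and the strict prefix $\rho(0)\cdots\rho(i-1)$ satisfies $C$. It *violates* the until if it fulfils it nowhere. The quantifiers $\mathsf E$ and $\mathsf A$ require some run, respectively every run, to fulfil it.

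We use $\mathsf{EF}_C$ and $\mathsf{AG}_C$ as usual. CTL embeds linearly in $\mathrm{CCTL}_1$: the plain until has constraint $\sharp\top\ge0$, and $\mathsf{EX}$ is $\mathsf{EF}_{\sharp\top=1}$. The *immediate sub-formulas* of a modality are $\varphi$, $\psi$ and the counted formulas $\chi_j$.

### 2.2. Sizes

The *length* of a formula is its number of symbols, constraints included. Integers are written in binary and a proposition is one symbol. The *own size* of a formula is its length when each immediate sub-formula is replaced by one symbol. Its *DAG-size* is the sum of the own sizes of its distinct sub-formulas.

For CTL this is the DAG-size of [LMP13] up to a constant factor. For counting logics we also charge for constraints, since otherwise a coefficient could be written for free as a repeated summand.

### 2.3. Costs and counts

Consider a modality with atoms $S_i\sim_i k_i$ for $1\le i\le m$. The *cost* of a finite sequence of states is the vector of the values of $S_1,\dots,S_m$ on it. Its *count* is this vector with coordinate $i$ truncated at $k_i+1$. Counts range over
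$$B=\prod_{i=1}^m\{0,\dots,k_i+1\},$$
ordered componentwise. The count of a sequence determines whether it satisfies the constraint, and appending a state can only increase it. If the modality has own size $c$, then $m\le c$ and $|B|\le2^{O(c)}$.

## 3. Succinctness with respect to CTL

### 3.1. The number of next operators

Let $S_1,\dots,S_m$ be linear expressions with natural coefficients that count only atomic propositions other than $g$. Let $D\subseteq\mathbb N^m$ be the set of nonzero costs that a single state can have. We assume that $D$ contains the $m$ unit vectors.

We treat $D$ as an alphabet, and write $\|v\|$ for the sum of the letters of $v\in D^*$. For $k\in\mathbb N^m$, let $N(k)$ be the number of nonempty words $v$ with $\|v\|\le k$.

Let $\mathrm{CTL}^\circ$ be the closure of the atomic propositions under arbitrary Boolean functions, $\mathsf{EX}$, and all operators $\mathsf E f(\varphi_1,\dots,\varphi_j)$ where $f$ is an LTL formula without $\mathsf X$. It contains CTL, with $\mathsf{AX}$ read as $\neg\mathsf{EX}\neg$.

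**Theorem 3.1.** *Under the above assumptions, let $\Phi$ be $\mathsf{EF}_{\bigwedge_i S_i\le k_i}\,g$ or $\mathsf{EF}_{\bigwedge_i S_i=k_i}\,g$. Some CTL formula equivalent to $\Phi$ has exactly $N(k)$ occurrences of $\mathsf{EX}$. Every $\mathrm{CTL}^\circ$ formula equivalent to $\Phi$ has at least $N(k)$.*

*Proof.* Let $[d]$ be a propositional formula saying that the current state has cost $d$. For $x\le k$, put
$$\Phi_x=\mathsf E\,[0]\;\mathsf U\Big(G_x\vee\bigvee_{d\in D,\ d\le x}\big([d]\wedge\mathsf{EX}\,\Phi_{x-d}\big)\Big).$$
For inequalities, $G_x=g$. For equalities, $G_0=g$ and $G_x=\bot$ if $x\ne0$. Splitting a path at its first state of nonzero cost shows that $\Phi_k\equiv\Phi$. The number of occurrences of $\mathsf{EX}$ in $\Phi_x$ obeys the recurrence $N(x)=\sum_{d\le x}(1+N(x-d))$, which proves the first claim.

For the lower bound, let $\prec$ be the lexicographic order on $\mathbb N^m$. It is total and compatible with addition. We build a structure with two states $v$ and $v^\circ$ for each word $v\in D^*$ such that $\|v\|\le k$.

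The state $\varepsilon$ is labelled $\{g\}$ and $\varepsilon^\circ$ is labelled $\emptyset$. Each is its own only successor. For $d\in D$, the states $du$ and $(du)^\circ$ carry the same label, which has cost $d$ and does not contain $g$. Their successors are
$$\mathrm{Succ}\big((du)^\circ\big)=\{u^\circ\}\cup\{t,\,t^\circ:\|t\|\succ\|u\|\},\qquad \mathrm{Succ}(du)=\mathrm{Succ}\big((du)^\circ\big)\cup\{u\}.$$
Since $\|du\|\succ\|u\|$, the states $du$ and $(du)^\circ$ are successors of each other.

**Lemma 3.2.** *If $\|w\|=k$, then $w$ satisfies $\Phi$ and $w^\circ$ does not.*

*Proof.* The path through the successive suffixes of $w$ reaches $\varepsilon$ at cost $k$.

For the second part, we claim that a path to $\varepsilon$ has cost $\succeq\|v\|$ if it starts at $v$, and cost $\succ\|v\|$ if it starts at $v^\circ$. This is clear for $v=\varepsilon$, since $\varepsilon^\circ$ cannot reach $\varepsilon$. For $v=du$ we use induction on the length of the path. The first state costs $d$. The remainder costs $\succeq\|u\|$ if it starts at $u$, and $\succ\|u\|$ if it starts at any other successor. This proves the claim.

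Finally, a vector $\succ k$ exceeds $k$ in some coordinate. ∎

**Lemma 3.3.** *Let $W$ be a set of words that all have the same sum. Suppose that $\varphi\in\mathrm{CTL}^\circ$ separates $v$ from $v^\circ$ for every $v\in W$. Then $\varphi$ has at least as many occurrences of $\mathsf{EX}$ as there are nonempty prefixes of words of $W$.*

*Proof.* We use induction on $\varphi$. There is nothing to prove if $W\subseteq\{\varepsilon\}$, so assume that $W$ is nonempty and its common sum is nonzero. Then $\varphi$ is not atomic.

Suppose that $\varphi$ is a Boolean function of $\varphi_1,\dots,\varphi_j$, or is $\mathsf E f(\varphi_1,\dots,\varphi_j)$. We claim that for each $v\in W$ some $\varphi_i$ separates $v$ from $v^\circ$. For a Boolean function this is clear.

For $\mathsf Ef$, assume that all $\varphi_i$ agree on $v$ and $v^\circ$. A run from either state can be prefixed by the other state. This only repeats the first vector of truth values of the $\varphi_i$, and LTL without $\mathsf X$ is invariant under such repetitions. So $\varphi$ agrees on $v$ and $v^\circ$, a contradiction.

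Thus $W=W_1\cup\dots\cup W_j$, where $\varphi_i$ separates the words of $W_i$ from their copies. We apply the induction hypothesis to each $\varphi_i$ and add the bounds.

Now suppose that $\varphi=\mathsf{EX}\,\psi$, and let $du\in W$. The only difference between the two successor sets is $u$. So $\psi$ holds at $u$ and fails at all successors of $(du)^\circ$. This has two consequences:

- $\psi$ separates $u$ from $u^\circ$;
- $\|u\|$ is the $\prec$-largest sum of a word at which $\psi$ holds.

The latter vector depends only on $\psi$. Hence the tails of the words of $W$ all have the same sum, and so these words all have the same first letter. The induction hypothesis applies to $\psi$ and the set of tails. The set $W$ has exactly one more nonempty prefix than this set, and $\varphi$ has one more $\mathsf{EX}$ than $\psi$. ∎

To finish the proof of the theorem, apply Lemma 3.3 to the set of all words of sum $k$, using Lemma 3.2. Since $D$ contains the unit vectors, every word of sum at most $k$ is a prefix of such a word. ∎

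**Corollary 3.4.** *The least number of next operators in a CTL formula equivalent to $\mathsf{EF}_{\sharp a+\sharp b\le k}\,g$ is $F_{k+3}-2$, where $F_1=F_2=1$. The least length is $\Theta\big(((1+\sqrt5)/2)^k\big)$. The same holds with $=$ in place of $\le$. In particular, translating $\mathrm{CCTL}_1$ formulas of length $n$ into CTL requires length $2^{2^{\Omega(n)}}$.*

*Proof.* Here $D=\{1,2\}$, and there are $F_{j+1}$ words of sum $j$. So $N(k)=\sum_{j=1}^kF_{j+1}=F_{k+3}-2$. The formula $\Phi_k$ above has length $O(N(k)+1)$, and the counting formula has length $O(\log k)$. ∎

**Example 3.5.** A conjunction without sums has the same effect. For $\mathsf{EF}_{\sharp a\le k\,\wedge\,\sharp b\le k}\,g$ we have $D=\{(1,0),(0,1),(1,1)\}$, so at least $\binom{2k}{k}$ next operators are needed when $k\ge1$.

**Remark 3.6.** The bound fails if $\mathsf X$ may occur inside path formulas. Put $\lambda_0(a)=\neg a\,\mathsf U\,g$ and $\lambda_{i+1}(a)=\neg a\,\mathsf U\,(g\vee\mathsf X\lambda_i(a))$. Then $\mathsf{EF}_{\sharp a+\sharp b\le k}\,g$ is equivalent to the CTL$^*$ formula $\mathsf E\bigvee_{i\le k}(\lambda_i(a)\wedge\lambda_{k-i}(b))$, of length $O(k^2)$.

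### 3.2. A matching upper bound

We describe an unfolding that depends on a partition of the counts. The finest partition gives essentially the translation of [LMP13]. A coarser one will be used in Section 4.1.

Fix an until $\varphi\,\mathsf U_C\,\psi$ of own size $c$. Let $\approx$ be an equivalence on $B$ such that $C$ is constant on each class, and such that $x\le y\le z$ and $x\approx z$ imply $x\approx y$. We use the following formulas:

- $\mathrm{hit}_x$ is $\psi$ if the count $x$ satisfies $C$, and $\bot$ otherwise.
- $\mathrm{step}_{y,z}$ says that the current state takes the count from $y$ to $z$. It is a Boolean combination of the counted formulas, of size $2^{O(c)}$.
- For $x\le y$ with $x\approx y$, the formula $\langle x,y\rangle(\alpha,\beta)$ says that some run starts with a possibly empty sequence of $\alpha$-states taking the count from $x$ to $y$, followed by a $\beta$-state. Its implementation will depend on $\approx$.

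Define $T_x$ and $V_x$ by downward induction on $x\in B$. In both disjunctions, $y$ ranges over the counts with $y\ge x$ and $y\approx x$:
$$T_x=\bigvee_y\langle x,y\rangle\Big(\varphi,\ \mathrm{hit}_x\vee\big(\varphi\wedge\mathrm{out}_y(T)\big)\Big),$$
$$V_x=\bigvee_y\langle x,y\rangle\Big(\varphi\wedge\neg\mathrm{hit}_x,\ \neg\mathrm{hit}_x\wedge\big(\neg\varphi\vee\mathsf{EG}(\neg\mathrm{hit}_x\wedge\mathrm{step}_{y,y})\vee\mathrm{out}_y(V)\big)\Big),$$
where
$$\mathrm{out}_y(Z)=\bigvee_{z\ge y,\ z\not\approx y}\big(\mathrm{step}_{y,z}\wedge\mathsf{EX}\,Z_z\big).$$

**Lemma 3.7.** $\mathsf E\,\varphi\,\mathsf U_C\,\psi\equiv T_0$ *and* $\mathsf A\,\varphi\,\mathsf U_C\,\psi\equiv\neg V_0$.

*Proof.* We show by downward induction that, when counting starts from $x$, the formula $T_x$ holds iff some run fulfils the until, and $V_x$ holds iff some run violates it. All counts between $x$ and $y$ lie in the class of $x$. So each disjunct describes a run of the required kind.

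Conversely, a fulfilling run either fulfils the until while its count is in the class of $x$, or leaves that class earlier. These are the two alternatives in $T_x$.

For a violating run, take the first state that falsifies $\varphi$ or takes the count out of the class. Up to and including that state, $\mathrm{hit}_x$ is false, and we obtain the first or third alternative in $V_x$. If there is no such state, then $\mathrm{hit}_x$ is always false and the count is eventually constant. This is the second alternative. ∎

**Theorem 3.8.** *Every $\mathrm{CCTL}_\wedge$ formula of length $n$ has a CTL equivalent of DAG-size $2^{O(n)}$ and length $2^{2^{O(n)}}$.*

*Proof.* Take $\approx$ to be equality, and $\langle x,x\rangle(\alpha,\beta)=\mathsf E(\alpha\wedge\mathrm{step}_{x,x})\,\mathsf U\,\beta$. There are $2^{O(c)}$ definitions, each of size $2^{O(c)}$. We replace every modality in this way, from the inside out. The own sizes sum to $O(n)$, so the result has DAG-size $2^{O(n)}$. A CTL formula of DAG-size $s$ has length $2^{O(s)}$. ∎

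**Remark 3.9.** If $C$ is $\sharp\chi\sim k$, then only $z=y+1$ is needed in $\mathrm{out}_y$, so the unfolding has length $O(k+1)$ in its immediate sub-formulas. Formulas using only such constraints therefore have CTL equivalents of length $2^{O(n)}$. The second exponential requires a modality that counts two things at once.

## 4. Succinctness between the fragments

### 4.1. Reduction to plain sums

**Theorem 4.1.** *Every $\mathrm{CCTL}_\wedge$ formula of length $n$ has a $\mathrm{CCTL}_1$ equivalent of length $2^{O(n^2)}$.*

*Proof.* Let $x\approx y$ mean that, for every $i$, the numbers $x_i$ and $y_i$ are both below $k_i$, both equal to $k_i$, or both above $k_i$. Along a run the class changes at most $2m$ times, an observation also used for model checking in [LMP13].

To implement $\langle x,y\rangle$, let $I=\{i:x_i\le k_i\}$ and $\delta_i=y_i-x_i$. The coordinates outside $I$ stay at $k_i+1$. So a sequence takes the count from $x$ to $y$ iff $S_i=\delta_i$ for all $i\in I$.

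We merge these equations by the classical method of aggregation, which goes back to [Mat96]. Choose distinct primes $p_i>k_i$, let $M=\prod_{i\in I}p_i$, and consider
$$\sum_{i\in I}\frac M{p_i}\,S_i=\sum_{i\in I}\frac M{p_i}\,\delta_i. \tag{$*$}$$
Reducing $(*)$ modulo $p_i$ gives $S_i\equiv\delta_i\pmod{p_i}$. Since $0\le\delta_i<p_i$ and $S_i\ge0$, this implies $S_i\ge\delta_i$. All coefficients are positive, so $(*)$ forces $S_i=\delta_i$ for every $i\in I$. The converse is immediate.

We can therefore take $\langle x,y\rangle(\alpha,\beta)=\mathsf E\,\alpha\,\mathsf U_{(*)}\,\beta$, reading an empty sum as $\sharp\bot$. By Bertrand's postulate the primes can be chosen below $2^{O(c)}$, so $M\le2^{O(c^2)}$. Writing every coefficient as a repeated summand gives a $\mathrm{CCTL}_1$ constraint of size $2^{O(c^2)}$.

Each definition of $T_x$ or $V_x$ now has size $2^{O(c^2)}$ and contains $2^{O(c)}$ references to other definitions. The recursion has depth at most $2m+1$. Hence $T_0$ and $V_0$, fully written out, have length $2^{O(c^2)}$ when the immediate sub-formulas of the modality count as single symbols.

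These factors multiply along the branches of the syntax tree. The own sizes on a branch sum to $O(n)$, so the total length is $2^{O(n^2)}$. ∎

### 4.2. Coefficients against Boolean combinations

An infinite word is a structure in which every state has one successor. The next proof bounds the information that a suffix can pass to a short prefix, as in one-way communication complexity.

**Theorem 4.2.** *Every $\mathrm{CCTL}_{\wedge1}$ formula equivalent to the $\mathrm{CCTL}$ formula*
$$\Psi_N=\mathsf{EF}_{N\cdot\sharp a+\sharp b=N^2}\;g$$
*has DAG-size at least $(N/5)^{1/3}$. This holds even if equivalence is required only on ultimately periodic words.*

*Proof.* Let $\Psi$ be such a formula, of DAG-size $s$, and put $h=2N$. On words, $\mathsf E$ and $\mathsf A$ coincide. A sequence of at most $h$ states contributes at most $sh$ to any atom of $\Psi$.

Let $\rho$ be a word, and consider a modality $\varphi\,\mathsf U_C\,\psi$ of $\Psi$ with $m$ atoms. Take all positions of $\rho$ at which $\psi$ holds and before which $\varphi$ always holds. For each of them, take the cost of the strict prefix, and replace its $i$-th coordinate by the nearest point of the interval $[k_i-sh-1,\ k_i+1]$. The resulting set of vectors is the *signature* of $\rho$ for this modality.

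*Signatures suffice.* Let $\rho$ and $\rho'$ have the same signatures for all modalities of $\Psi$, and let $u$ be a finite word with $1\le|u|\le h$. We show by induction that each sub-formula has the same value in $u\rho$ and in $u\rho'$ at every position of $u$.

Only modalities need an argument. Fulfilment inside $u$ is determined by the induction hypothesis. Fulfilment in the suffix requires $\varphi$ on the rest of $u$, and a suitable position of the suffix whose cost $v$ makes $\gamma+v$ satisfy $C$. Here $\gamma$ is the cost of the rest of $u$, and it is the same in both words. Since $0\le\gamma_i\le sh$, moving $v_i$ to the nearest point of the above interval does not change how $\gamma_i+v_i$ compares with $k_i$. So the signature determines whether such a position exists.

*There are few signatures.* Costs increase along a word, so a signature is a chain in a product of $m$ intervals with $sh+3$ points each. A maximal chain consists of $t=m(sh+2)$ unit steps. There are thus at most $m^t2^{t+1}\le(2s)^{m(sh+3)}$ chains.

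The distinct modalities of $\Psi$ have at most $s$ atoms in total. The number of possible tuples of signatures is therefore at most
$$(2s)^{s(sh+3)}\le2^{5s^3N},$$
using $\log_2(2s)\le s$.

*Many signatures are needed.* For $A\subseteq\{0,\dots,N^2-1\}$, let $\rho_A$ be the word in which $b$ holds everywhere, $a$ holds nowhere, and $g$ holds exactly at the positions in $A$. For $0\le i<N$ and $1\le j\le N$,
$$\{a\}^i\{b\}^j\rho_A\models\Psi_N\quad\text{iff}\quad N^2-Ni-j\in A.$$
Every number in $\{0,\dots,N^2-1\}$ has the form $N^2-Ni-j$. Hence the $2^{N^2}$ words $\rho_A$ have pairwise distinct tuples of signatures, and $N^2\le5s^3N$. ∎

### 4.3. Boolean combinations against coefficients

The next two lower bounds share the following tool.

**Definition 4.3.** A *ladder* of length $h\ge1$ consists of states $p_0,\dots,p_h$ and *twins* $p_0^\circ,\dots,p_{h-1}^\circ$, not necessarily distinct, such that for all $i<h$:

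- $p_i$ and $p_i^\circ$ have the same label;
- $\mathrm{Succ}(p_i)=\mathrm{Succ}(p_i^\circ)\cup\{p_{i+1}\}$;
- $\mathrm{Succ}(p_i^\circ)$ contains $p_i^\circ$, and contains $p_{i+1}^\circ$ if $i+1<h$.

A modality *spans* the ladder if it separates $p_0$ from $p_0^\circ$, while none of its immediate sub-formulas separates any $p_i$ from $p_i^\circ$.

Any segment of a ladder is again a ladder. Below, the *depth* of a formula is the nesting depth of its modalities, including those inside constraints.

**Lemma 4.4.** *Suppose that a formula of depth at most $d$ separates $p_0$ from $p_0^\circ$ in a ladder of length at least $dh$. Then one of its modalities spans a segment of length $h$.*

*Proof.* We use induction on $d$. Since $p_0$ and $p_0^\circ$ have the same label, some outermost modality separates them. Either it spans the first segment of length $h$, or one of its immediate sub-formulas separates $p_i$ from $p_i^\circ$ for some $i<h$. In the second case, apply the induction hypothesis to the ladder starting at $p_i$. ∎

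**Lemma 4.5.** *Suppose that a $\mathrm{CCTL}_\wedge$ modality $\theta$, equal to $\mathsf E\,\varphi\,\mathsf U_C\,\psi$ or $\mathsf A\,\varphi\,\mathsf U_C\,\psi$, spans a ladder of length $h$. Then $\varphi$ holds at all $p_i$ and $p_i^\circ$ with $i<h$. Moreover, there is no path $q_0\cdots q_r$ from $p_0^\circ$ to $p_h$ such that:*

1. *$q_0,\dots,q_{r-1}$ satisfy $\varphi$;*
2. *$q_0\cdots q_{r-1}$ has the same count as $p_0\cdots p_{h-1}$;*
3. *every proper prefix of $q_0\cdots q_{r-1}$ has the same count as some proper prefix of $p_0\cdots p_{h-1}$.*

We call such a path a *detour*.

*Proof.* Call a run a *witness* if it fulfils the until (for $\mathsf E$) or violates it (for $\mathsf A$). This depends only on the values of the immediate sub-formulas along the run.

A witness from $p_0^\circ$ would give one from $p_0$, by changing its first state. As $\theta$ separates these states, there is a witness $\rho$ from $p_0$ and none from $p_0^\circ$.

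The run $\rho$ begins with $p_0\cdots p_h$. Otherwise it leaves this path from some $p_i$ with $i<h$, moving to a successor of $p_i^\circ$. Replacing $p_0\cdots p_i$ by their twins would then give a witness from $p_0^\circ$.

For $i<h$, let $\rho_i=p_0^\circ\cdots p_{i-1}^\circ(p_i^\circ)^\omega$. This run is not a witness, and it agrees with $\rho$ on all immediate sub-formulas up to position $i$.

*Case $\mathsf E$.* If $\rho$ fulfilled the until at some $i<h$, so would $\rho_i$. Hence $\rho$ fulfils it at a position at least $h$, and $\varphi$ holds at $p_0,\dots,p_{h-1}$. Given a detour, substitute it for the initial part $p_0\cdots p_h$ of $\rho$. By (1) and (2), the result is a witness from $p_0^\circ$, which is impossible.

*Case $\mathsf A$.* If $\varphi$ or $\psi$ failed at some $p_i$ with $i<h$, then $\rho_i$ would violate the until. So both hold at $p_0,\dots,p_{h-1}$. Since $\rho$ violates the until, $C$ is false on every proper prefix of $p_0\cdots p_{h-1}$.

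Substitute a detour as before. By (3), the new run does not fulfil the until before position $r$. By (2), a later fulfilment would give a fulfilment in $\rho$. Again we obtain a witness from $p_0^\circ$, which is impossible. ∎

**Theorem 4.6.** *Every $\mathrm{CCTL}$ formula equivalent to the $\mathrm{CCTL}_{\wedge1}$ formula*
$$\Delta_n=\mathsf{EF}_{\bigwedge_{i=1}^n(\sharp a_i=0\ \vee\ \sharp\neg a_i=0)}\;g$$
*has at least $2^n$ distinct modalities among its sub-formulas.*

*Proof.* The formula $\Delta_n$ says that $g$ can be reached along a path on which no $a_i$ changes its value before the last state. Let $\Psi$ be a $\mathrm{CCTL}$ equivalent, of depth $d\ge1$. Let $K$ be its largest right-hand constant, and put $H=K+2$.

Call each set $\sigma\subseteq\{a_1,\dots,a_n\}$ a *colour*. For each colour take states $(\sigma,0),\dots,(\sigma,dH)$ and $\sigma^\circ$, all labelled $\sigma$. Add a state $e$, labelled $\{g\}$, with a self-loop.

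The successors of $\sigma^\circ$ are itself and all states of other colours. The state $(\sigma,j)$ has these successors and one more, namely $(\sigma,j+1)$ if $j<dH$, and $e$ if $j=dH$.

Then $(\sigma,0)$ satisfies $\Delta_n$. The state $\sigma^\circ$ does not, because every path from it to $e$ visits another colour. The states $(\sigma,j)$, with twin $\sigma^\circ$, form a ladder of length $dH$. By Lemma 4.4, some modality $\theta_\sigma$ of $\Psi$ spans a segment of length $H$ of this ladder.

Suppose that $\theta_\sigma=\theta_\tau$ for two colours $\sigma\ne\tau$. This modality has a single atom. So the costs $\alpha$ of $\sigma^\circ$ and $\beta$ of $\tau^\circ$ are natural numbers, and we may assume $\alpha\ge\beta$. Let $p_H$ be the last state of the segment spanned for $\sigma$. Then
$$(\sigma^\circ)^H\ \tau^\circ\ p_H$$
is a path, and we check that it is a detour.

Condition (1) follows from the first part of Lemma 4.5, applied to both ladders. If $\alpha=0$, then $\beta=0$ and all relevant counts are zero. If $\alpha>0$, the count reaches its maximum after at most $H-1=K+1$ copies of $\sigma^\circ$. In both cases (2) and (3) hold.

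This contradicts Lemma 4.5, so the $2^n$ modalities $\theta_\sigma$ are distinct. ∎

**Corollary 4.7.** *Let $L$ and $L'$ be among $\mathrm{CCTL}_1$, $\mathrm{CCTL}$, $\mathrm{CCTL}_{\wedge1}$ and $\mathrm{CCTL}_\wedge$, with $L\not\subseteq L'$. In the worst case, an $L$ formula of length $n$ requires DAG-size $2^{\Theta(n)}$ in $L'$, and length between $2^{\Omega(n)}$ and $2^{O(n^2)}$.*

*Proof.* Either $L$ has coefficients and $L'$ does not, or $L$ has Boolean combinations and $L'$ does not. Theorem 4.2 gives the lower bound in the first case, since $\Psi_N$ has length $O(\log N)$. Theorem 4.6 gives it in the second. The upper bounds are Theorems 3.8 and 4.1. ∎

## 5. Extensions

### 5.1. Cumulative counting

Under the *cumulative semantics* of [LMP13, Section 6.2], a nested modality does not restart the counting. Its constraint is evaluated on the whole path from the initial state. Consider, under this semantics,
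$$\Gamma_N=\mathsf E\,\big((\mathit{inc}\wedge\neg\mathit{aux})\vee\mathrm{test}(\mathit{even})\vee\mathrm{test}(\mathit{odd})\big)\,\mathsf U\,g,$$
where
$$\mathrm{test}(x)=x\wedge\mathsf E\,(x\vee\mathit{aux})\,\mathsf U_{\sharp\mathit{inc}=N}\,\mathit{end}.$$
This formula has length $O(\log N)$. It can also be written in the logic with explicit variables of [LMP13, Section 6.1], using one variable for $\sharp\mathit{inc}$. It therefore has a CTL equivalent.

**Theorem 5.1.** *Every $\mathrm{CCTL}_\wedge$ formula equivalent to $\Gamma_N$ has depth greater than $N/3$.*

*Proof.* Let $\Psi$ be such a formula, let $K$ be its largest right-hand constant, and put $H=K+2$. We use the following states:

- for $0\le l\le N$, the *states of level $l$*, namely $(l,1),\dots,(l,H)$ and $l^\circ$, labelled $\mathit{even}$ or $\mathit{odd}$ according to the parity of $l$;
- for $0\le l<N$, states $t_l$ and $t_l^\circ$, labelled $\mathit{inc}$;
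- a chain $u_0\to\dots\to u_N$ with a self-loop on $u_N$, where $u_N$ is labelled $\mathit{end}$ and the other states are labelled $\{\mathit{inc},\mathit{aux}\}$;
- a state $e$, labelled $g$, with a self-loop.

The successors of $l^\circ$ are $l^\circ$, $t_l^\circ$, $u_l$ and all states of levels $l-1$ and $l+1$, whenever these exist. The successors of $t_l^\circ$ are $t_l^\circ$ and $(l+1)^\circ$. The *main path* is
$$(0,1)\cdots(0,H)\ t_0\ (1,1)\cdots(1,H)\ t_1\cdots t_{N-1}\ (N,1)\cdots(N,H)\ e.$$
The twin of $(l,j)$ is $l^\circ$, and the twin of $t_l$ is $t_l^\circ$. Every state of the main path except $e$ has the successors of its twin, together with the next state of the main path.

A path witnessing a test from level $l$ stays in that level until it enters the chain at $u_l$. It then meets $N-l$ further occurrences of $\mathit{inc}$. So the test of the right parity holds iff exactly $l$ occurrences of $\mathit{inc}$ have been seen before.

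It follows that $(0,1)$ satisfies $\Gamma_N$. On the other hand, a path from $0^\circ$ to $e$ must at some point move directly between two adjacent levels. This move leaves $\sharp\mathit{inc}$ unchanged, so the test fails at one of its ends. Hence $0^\circ$ does not satisfy $\Gamma_N$.

The main path from $(0,1)$ to $(N,1)$ is a ladder of length $N(H+1)$. Suppose that $\Psi$ has depth at most $N/3$. By Lemma 4.4, a modality spans a segment $p_0,\dots,p_h$ with $h=3(H+1)$. For some $l$, the sequence $p_0\cdots p_{h-1}$ contains
$$(l,1)\cdots(l,H)\ t_l\ (l+1,1)\cdots(l+1,H)\ t_{l+1}.$$

Consider the path that follows the twins of $p_0,\dots,(l+1,H)$, then visits $l^\circ$, and then follows the main path from $(l+1,H)$ to $p_h$. Compared with the segment, it has two additional states, whose costs are those of $l^\circ$ and $(l+1)^\circ$.

Each of these two costs has already been added $H$ times. Every coordinate in which either is positive has therefore reached its maximum, and the additional states do not change the count. All states before $p_h$ satisfy the left argument of the modality, by Lemma 4.5. So this path is a detour, contradicting that lemma. ∎

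### 5.2. Subtraction

The logic $\mathrm{CCTL}_{\pm1}$ allows single atoms with coefficients $1$ and $-1$. It is strictly more expressive than CTL [LMP13], so we compare the two on CTL-definable properties. The proof combines the counter-machine encoding of [LMP13, Section 5] with a standard argument for non-recursive trade-offs [Har80].

**Proposition 5.2.** *There is no computable function $f$ such that every CTL-definable $\mathrm{CCTL}_{\pm1}$ formula of length $n$ has a CTL equivalent of length at most $f(n)$.*

*Proof.* Let $\mathcal M$ be a deterministic two-counter machine whose halting instruction loops. Use one proposition for each of its transitions, and let $\Phi_{\mathcal M}$ be the conjunction of:

- a CTL formula saying that each reachable state carries exactly one transition, and that every run follows the control graph from the initial instruction;
- $\mathsf{AF}\,\mathit{halt}$;
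- for each counter, $\mathsf{AG}_{\sharp\mathit{inc}-\sharp\mathit{dec}>0}\neg\mathit{zero}$ and $\mathsf{AG}_{\sharp\mathit{inc}-\sharp\mathit{dec}=0}\neg\mathit{dec}$.

Here $\mathit{inc}$, $\mathit{dec}$ and $\mathit{zero}$ are the disjunctions of the increments, decrements and successful zero tests of that counter.

By induction on positions, every run from a model spells the computation of $\mathcal M$. If $\mathcal M$ does not halt, then $\Phi_{\mathcal M}\equiv\bot$. If it halts after $T$ steps, then $\Phi_{\mathcal M}$ says that all runs spell one fixed, eventually constant word. This property is satisfiable and CTL-definable. Its models have at least $T$ states, because the first $T$ states of a run lie at distinct distances from $\mathit{halt}$.

A satisfiable CTL formula of length $s$ has a model with $2^{O(s)}$ states [EH85]. A computable $f$ would thus give a computable bound on $T$, and decide the halting problem. ∎

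## 6. Conclusion

The table gives the worst-case length needed to translate a formula of length $n$ from the logic of a row into the logic of a column.

| | CTL | $\mathrm{CCTL}_1$ | $\mathrm{CCTL}$ | $\mathrm{CCTL}_{\wedge1}$ | $\mathrm{CCTL}_\wedge$ |
|---|---|---|---|---|---|
| $\mathrm{CCTL}_1$ | $2^{2^{\Theta(n)}}$ | $\subseteq$ | $\subseteq$ | $\subseteq$ | $\subseteq$ |
| $\mathrm{CCTL}$ | $2^{2^{\Theta(n)}}$ | exp | $\subseteq$ | exp | $\subseteq$ |
| $\mathrm{CCTL}_{\wedge1}$ | $2^{2^{\Theta(n)}}$ | exp | exp | $\subseteq$ | $\subseteq$ |
| $\mathrm{CCTL}_\wedge$ | $2^{2^{\Theta(n)}}$ | exp | exp | exp | $\subseteq$ |

Here "exp" means between $2^{\Omega(n)}$ and $2^{O(n^2)}$. In DAG-size, every entry other than an inclusion becomes $2^{\Theta(n)}$. So $\mathrm{CCTL}_1$, whose model checking is polynomial [LMP13], already realizes the full doubly exponential gap with CTL.

Three questions remain. We have not matched the exponents in all the entries marked "exp". Theorem 3.1 does not cover $\mathsf{EF}_{\sharp a+\sharp b\ge k}\,g$, because its proof relies on repeated states being harmful. Finally, we do not know whether translating cumulative formulas into $\mathrm{CCTL}_\wedge$ costs one or two exponentials in length.
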